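# A regularized Newton method for Chebyshev approximation of generic functions by a fixed family

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We study the following problem. Let $B\subset R^m$ be compact, $P\subseteq R^n$ open, $f(x)$ and $a(p,x)$ smooth real functions, and

$$\Phi(p)=\max_{x\in B}|f(x)-a(p,x)|. \tag{1.1}$$

A local minimizer $p_o$ of $\Phi$, called a locally best approximation, is to be computed. Throughout, $d_o=\Phi(p_o)>0$, and $B$ is described by finitely many smooth inequalities with independent active gradients.

Hettich [6] combines the equations for the extremal points of the error with the first order optimality condition in a square system $F(z)=0$. His main theorem [6, Theorem 5.1] states that the Jacobian is nonsingular at the solution $z_o$, so that Newton's method converges locally, under the following hypotheses.

(H) All extremal points are nondegenerate maxima of the error, their multipliers are unique and positive, and a second order sufficient condition holds at $p_o$.

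A wider class of methods is treated in [7]. Semismooth methods [11,17] dispense with strict complementarity, and for finite problems non-unique multipliers are admitted in [3,8]. The local assumptions of these papers still make $p_o$ an isolated solution. Levenberg–Marquardt methods allow non-isolated solutions [2,18], also in semi-infinite programming [9], but there an error bound for the system is assumed.

Conditions like (H) are known to be generic when the dependence on $p$ may be perturbed [1,5,10,16]. In approximation, however, the family $a$ is prescribed and only $f$ varies. Then (H) is not generic. Examples of smooth functions with several best approximations are known [4,13,14], and we show that the phenomenon is stable. For polynomials of total degree at most $k$ in $m$ variables, $k,m\ge2$, there is a $C^2$-open set of functions $f$ for which no best approximation is isolated (Theorem 5.2).

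Our aim is a convergence theorem which does hold for almost every $f$. Let the data be $C^\infty$. We prove that for almost every polynomial $\pi$ of degree at most $4n+3$, the following is true for $f+\pi$ at *every* locally best approximation with positive error.

(i) For any family $a$, the kernel of the Jacobian corresponds to an explicit space $N$ of parameter directions. This space depends only on $a$, $p_o$ and the extremal points with their signs and weights. Moreover, (H) holds if and only if $\Phi$ grows quadratically away from $p_o$.

(ii) If $\Phi$ grows quadratically away from the *set* of solutions, a regularized Newton method converges Q-quadratically to a locally best approximation. The admissible starting points include an open truncated cone with vertex $z_o$.

(iii) For linear and generalized rational families with convex $P$, no growth condition is needed. At every relative interior point of the set of best approximations, the cone is a full neighbourhood of $z_o$.

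The iteration is the known one of [18]. What is new is that the error bound it needs, and the optimality of its limit, are proved rather than assumed, with the family left unperturbed. In Section 3 we introduce two conditions which are weaker than (H) and show that they hold for almost every $f$. The method is described in Section 4. Section 5 contains the convergence theorem, which for $C^3$ data covers every case of [6, Theorem 5.1].

As in [6], the results are local, and the number of points in the system, their signs and their active constraints are taken as known. The restrictions in (ii) are discussed in Section 5.

**2. Notation.** The principal symbols are the following.

| Symbol | Meaning |
|---|---|
| $e(p,x)$ | the error $\lvert f(x)-a(p,x)\rvert$ |
| $h(x)$ | $f(x)-a(p_o,x)$ |
| $E_o$ | the set of $x\in B$ with $e(p_o,x)=d_o$ |
| $S$ | the set of $p\in P$ with $\Phi(p)=d_o$ |
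| $x_o^j,\ u_o^j,\ \sigma_j$ | points, weights and signs of a signature; (3.2) |
| $(s,y)$ | local coordinates along and across a face of $B$ |
| $A,\ b_j,\ D_j,\ M_j,\ w_o^j$ | derivatives of the error; (3.3) |
| $\rho$ | a gauge for the distance to the points $x_o^j$ |
| $\ell(v),\ L(z)$ | Lagrange functions; (3.5), (4.1) |
| $N,\ \Pi$ | a subspace of $R^n$ and the orthogonal projection onto it; (3.7) |

Variables used as lower indices denote derivatives. The Euclidean norm is $|\cdot|$, and $c,C$ are positive constants. All data are at least $C^3$ on neighbourhoods of $B$ and $P\times B$.

**3. Conditions for locally best approximations.** The first assumption is in force throughout.

**Assumption 3.1.** The nonempty compact set $B$ has the form

$$B=\{x\mid g^i(x)\le0,\ i\in I\} \tag{3.1}$$

with $I$ finite. For each $x\in B$ the gradients $g^i_x(x)$, $i\in I(x)=\{i\mid g^i(x)=0\}$, are linearly independent.

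Near $\bar x\in B$ the functions $y_i=-g^i(x)$, $i\in I(\bar x)$, can be completed to coordinates $(s,y)$, in which $B$ is given by $y\ge0$. We fix countably many such charts covering each face $\{x\in B\mid I(x)=J\}$. When a chart is used at a point, the origin of $s$ is moved to that point.

Let $p_o$ be a locally best approximation. The usual first order condition and Carathéodory's theorem give distinct points $x_o^1,\dots,x_o^r\in E_o$, $r\le n+1$, and weights $u_o^j>0$ with

$$\sum_j u_o^j=1,\qquad \sum_j u_o^j\,e_p(p_o,x_o^j)=0. \tag{3.2}$$

Together with the signs $\sigma_j=\operatorname{sign}h(x_o^j)$, these form a *signature*. The set $E_o$ may be larger, even infinite.

Let $e^j(p,s,y)$ be the function $\sigma_j(f-a)$ in the chart at $x_o^j$. With all derivatives taken at $(p_o,0,0)$, put

$$b_j=e^j_p,\quad D_j=e^j_{sp},\quad M_j=e^j_{ss},\quad w_o^j=-e^j_y,\quad A=\sum_j u_o^je^j_{pp}. \tag{3.3}$$

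Since $x_o^j$ is a maximum, $e^j_s=0$, $M_j$ is negative semidefinite and $w_o^j\ge0$. The maximum is *nondegenerate* if $M_j$ is negative definite and $w_o^j>0$.

Choose a continuous function $\rho$ on $B$ which equals $|s|^2+\sum_iy_i$ near each $x_o^j$ and is positive elsewhere. Let $R(s,y)$ be a $C^2$ function with $R(0,0)=0$ and $R_s(0,0)=0$. On a fixed small box with $y\ge0$, Taylor's formula gives

$$|R|\le C\|R\|_{C^2}\,\rho,\qquad R=\tfrac12s^TR_{ss}(0,0)s+R_y(0,0)^Ty+o(\rho). \tag{3.4}$$

In particular, $x_o^j$ is nondegenerate if and only if $e(p_o,\cdot)\le d_o-c\rho$ near $x_o^j$.

The function

$$\ell(v)=d+\sum_ju^j\big(e^j(p,s^j,0)-d\big),\qquad v=(p,u,d,s^1,\dots,s^r), \tag{3.5}$$

is stationary at $v_o=(p_o,u_o,d_o,0)$. The kernel of $\ell_{vv}(v_o)$ consists of the solutions $(\xi,\alpha,\delta,\mu)$ of

$$\begin{gathered}A\xi+\sum_j\alpha_jb_j+\sum_ju_o^jD_j^T\mu_j=0,\qquad \sum_j\alpha_j=0,\\ b_j^T\xi=\delta,\qquad D_j\xi+M_j\mu_j=0,\qquad j=1,\dots,r.\end{gathered} \tag{3.6}$$

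By (3.2), $\delta=0$. The kernel always contains $N\times\{0\}$, where

$$N=\{\xi\mid A\xi=0,\ b_j^T\xi=0,\ D_j\xi=0,\ j=1,\dots,r\}. \tag{3.7}$$

No derivative of $f$ occurs in (3.7). Define further $K=\{\eta\mid b_j^T\eta=0,\ j=1,\dots,r\}$ and

$$Q(\eta,\mu)=\eta^TA\eta+\sum_ju_o^j\big(2\mu_j^TD_j\eta+\mu_j^TM_j\mu_j\big). \tag{3.8}$$

In this notation, (H) says that $E_o=\{x_o^1,\dots,x_o^r\}$, these points are nondegenerate, (3.2) determines $u_o$ uniquely, and $\max_\mu Q(\eta,\mu)>0$ for $0\ne\eta\in K$. We replace (H) by the next two assumptions.

**Assumption 3.2.** Every solution of (3.6) has $\alpha=0$ and $\mu=0$. That is, $\ker\ell_{vv}(v_o)=N\times\{0\}$.

**Assumption 3.3.** There are $\bar\xi\in N$ and $c>0$ such that

$$|h(x)-a_p(p_o,x)^T\bar\xi|\le d_o-c\rho(x),\qquad x\in B. \tag{3.9}$$

Under (H), Assumption 3.2 holds with $N=\{0\}$ by [6, Theorem 5.1] (see Section 4), and (3.9) holds with $\bar\xi=0$. The two assumptions also allow non-isolated solutions, further extremal points and degenerate maxima.

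They imply that the signature is unique. Indeed, (3.9) gives $e_p(p_o,x)^T\bar\xi<0$ at all other points of $E_o$, so no signature contains such a point. The difference $\alpha$ of two weight vectors yields a solution $(0,\alpha,0,0)$ of (3.6) and must vanish.

**Theorem 3.1.** *Let $f$, $a$ and the $g^i$ be $C^\infty$, and let $\mathcal P$ be the space of polynomials in $x$ of degree at most $4n+3$. For every $\pi\in\mathcal P$ outside a Lebesgue null set, Assumptions 3.2 and 3.3 hold at all locally best approximations to $f+\pi$ with positive error.*

The usual transversality argument does not apply, because the equation $\ell_p=0$ does not contain $f$. We use instead a simple consequence of Sard's theorem [15], according to which the critical values of a $C^\infty$ map between manifolds form a null set.

**Lemma 3.1.** *Let $H(v,\theta)$ be a $C^\infty$ map from an open subset of a Euclidean space into a Euclidean space. For almost every $\theta$, the range of $H_\theta$ is contained in the range of $H_v$ at every $v$ with $H(v,\theta)=0$.*

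*Proof.* For each set $J$ of components of $H$, the points where these components vanish and have independent gradients form a manifold $X_J$. Almost every $\theta$ is a regular value of all the projections $X_J\ni(v,\theta)\mapsto\theta$. At a zero $(v,\theta)$ of $H$, choose $J$ to index a basis of the row space of $(H_v,H_\theta)$. Then $(v,\theta)\in X_J$, and the tangent space of $X_J$ is $\ker(H_v,H_\theta)$. Regularity means that this kernel projects onto the whole $\theta$-space, which is the assertion. ∎

*Proof of Theorem 3.1.* A polynomial in $\mathcal P$ can match prescribed derivatives up to order two at $n+1$ points and prescribed values at $n+1$ further points. To see this, take products of affine functions which vanish at all the points but one, cubed for the points of the first group, and multiply by a quadratic or a constant.

We apply Lemma 3.1, with $\theta=\pi$, to countably many systems described below, and take $\pi$ outside the union of their exceptional sets. All quantities now refer to $f+\pi$.

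*Step 1.* Take the systems $\ell_v=0$, one for each choice of $r$, signs and charts. The range of $\ell_{v\pi}$ lies in the range of the symmetric matrix $\ell_{vv}$ and is therefore orthogonal to its kernel. Thus every solution of (3.6) satisfies

$$\sum_j\sigma_j\big(\alpha_j\varphi(x_o^j)+u_o^j\mu_j^T\varphi_s(x_o^j)\big)=0\qquad\text{for all }\varphi\in\mathcal P.$$

Interpolation gives $\alpha=0$ and $\mu=0$, which is Assumption 3.2.

*Step 2.* For $x\in B$ with $|h(x)|\ge d_o/2$ and $\rho(x)>0$, consider the points

$$\frac1{\rho(x)}\big(e(p_o,x)-d_o,\ \Pi e_p(p_o,x)\big)\in R\times N. \tag{3.10}$$

They form a bounded set by (3.4) and (3.7). Its closure $Y$ is compact, and $\beta\le0$ for all $(\beta,b)\in Y$. Put $Y_o=\{b\mid(0,b)\in Y\}$.

Suppose that $0\notin\operatorname{conv}Y_o$. Then some $\xi\in N$ satisfies $b^T\xi<0$ on $Y_o$. On the compact part of $Y$ where $b^T\xi\ge0$, the coordinate $\beta$ is bounded away from zero. Hence, for a small $t>0$, we have $\beta+tb^T\xi\le-c$ on $Y$. This is (3.9) with $\bar\xi=t\xi$ at the points where $|h|\ge d_o/2$. At the other points (3.9) is clear if $t$ and $c$ are small.

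It remains to exclude a relation $0=\sum_k\lambda_kb^k$ with at most $n+1$ terms, where $b^k\in Y_o$, $\lambda_k>0$ and $\sum\lambda_k=1$.

Each $(0,b^k)$ is a limit of points (3.10) along a convergent sequence in $B$. If the sequence tends to some $x_o^j$, we may assume that $(s/\sqrt\rho,\,y/\rho)$ tends to a limit $(\hat s,\hat y)$. By (3.4),

$$\Lambda_k(e-d_o)=0,\qquad \Lambda_k(\Pi e_p)=b^k,\qquad \Lambda_k(\rho)=1,$$

where $e$ and $e_p$ are taken at $p_o$ and the functional $\Lambda_k$ has one of the forms

$$\Lambda_k\varphi=\frac{\varphi(x')}{\rho(x')},\qquad\qquad \Lambda_k\varphi=\tfrac12\hat s^T\varphi_{ss}(x_o^j)\hat s+\hat y^T\varphi_y(x_o^j).$$

In the first form, $x'$ is a point of $E_o$ outside the signature. In the second, $\hat y\ge0$, and the equation $\frac12\hat s^TM_j\hat s-\hat y^Tw_o^j=0$ forces $M_j\hat s=0$ and $\hat y_iw_o^{ij}=0$ for all $i$.

Consequently $\Lambda=\sum\lambda_k\Lambda_k$ is a finite sum of terms of three kinds:

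$$\gamma\varphi(x');\qquad \gamma\varphi_{y_i}(x_o^j)\ \text{ with }w_o^{ij}=0;\qquad \hat s^T\varphi_{ss}(x_o^j)\hat s\ \text{ with }M_j\hat s=0. \tag{3.11}$$

Moreover,

$$\Lambda(\rho)=1,\qquad \Lambda(e_p^T\xi)=0\quad\text{for all }\xi\in N. \tag{3.12}$$

*Step 3.* In the expression $\Lambda(e(p,\cdot)-d)$, replace each $x_o^j$ by the point $(s^j,0)$ of its chart, and each $x'$ by a point $(s',0)$ of its own chart. Collect the $s'$, the coefficients $\gamma$ and the vectors $\hat s$ in a new unknown $\tau$. This defines a smooth scalar function $H^o(v,\tau,\pi)$. Only countably many such functions can arise, so the systems $(\ell_v,H^o)=0$ may be included among those to which Lemma 3.1 is applied.

At the point under consideration, $H^o=0$ and $H^o_\tau=0$. The latter follows from $e(p_o,x')=d_o$, $e_s(p_o,x')=0$ and the side conditions in (3.11).

Choose $\varphi\in\mathcal P$ such that $\operatorname{sign}(h)\varphi$ agrees with $\rho$ up to order two at the $x_o^j$ and in value at the $x'$. Then $\ell_{v\pi}\varphi=0$ and $H^o_\pi\varphi=\Lambda(\rho)=1$. Lemma 3.1 provides a vector $\zeta$ with $\ell_{vv}\zeta=0$ and $H^o_v\zeta=1$. By Step 1, $\zeta=(\xi,0,0,0)$ with $\xi\in N$. But then $H^o_v\zeta=\Lambda(e_p^T\xi)=0$ by (3.12). This contradiction proves Assumption 3.3. ∎

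For the rest of this section the data are $C^3$, and Assumptions 3.2 and 3.3 hold at the locally best approximation $p_o$. We consider the equations

$$e^j(p,s^j,0)=d,\qquad e^j_s(p,s^j,0)=0,\qquad j=1,\dots,r. \tag{3.13}$$

**Lemma 3.2.** *There are $\gamma,t_o>0$ with the following property. If $0<t<t_o$ and a solution of (3.13) satisfies*

$$|p-p_o-t\bar\xi|+|d-d_o|+\sum_j|s^j|\le2\gamma t, \tag{3.14}$$

*then $\Phi(p)=d$. The extremal points of $e(p,\cdot)$ are exactly the $r$ points $(s^j,0)$, and they are nondegenerate.*

*Proof.* By convexity, (3.9) and $|h|\le d_o$ imply

$$|h-t\,a_p(p_o,\cdot)^T\bar\xi|\le d_o-ct\rho,\qquad 0\le t\le1. \tag{3.15}$$

On a fixed small box in the $j$-th chart put

$$R(s,y)=\big[e^j(p,s^j+s,y)-d\big]-\big[e^j(p_o,s,y)+t\,e^j_p(p_o,s,y)^T\bar\xi-d_o\big].$$

By (3.13) and $\bar\xi\in N$, we have $R(0,0)=0$ and $R_s(0,0)=0$. Since the data are $C^3$, (3.14) gives $\|R\|_{C^2}\le C\gamma t+o(t)$. For small $\gamma$ and $t_o$, (3.4) and (3.15) therefore yield

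$$e^j(p,s^j+s,y)\le d-\tfrac12ct\,\rho(s,y).$$

This proves the assertion on fixed neighbourhoods of the $x_o^j$. Outside them $\rho\ge\rho_o>0$, and (3.14), (3.15) give $e(p,x)\le d_o-ct\rho_o+C\gamma t+o(t)<d$, again for small $\gamma$ and $t_o$. ∎

Next we show that a second order sufficient condition holds automatically in the directions outside $N$.

**Lemma 3.3.** *For every $\eta\in K\setminus N$ there is a $\mu$ with $Q(\eta,\mu)>0$.*

*Proof.* Let $K'$ be the subspace of those $\eta\in K$ for which $D_j\eta\perp\ker M_j$ for all $j$. If $\eta\in K\setminus K'$, then $Q(\eta,\cdot)$ is unbounded above. On $K'$, the function $q(\eta)=\max_\mu Q(\eta,\mu)$ is a quadratic form, and the maximum is attained when $D_j\eta+M_j\mu_j=0$ for all $j$.

The equations (3.13) have independent gradients at $(p_o,d_o,0)$. Indeed, a dependence with coefficients $\alpha_j$ and $u_o^j\nu_j$ would give a solution $(0,\alpha,0,\nu)$ of (3.6). Hence they define a manifold near this point.

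Let $\eta\in K'$, and let $\mu$ be a maximizer. The vector $(\bar\xi+\lambda\eta,\,0,\,\lambda\mu)$ is tangent to a curve $(p(t),d(t),s(t))$ in this manifold. For a small fixed $\lambda>0$, the curve satisfies (3.14) for all small $t>0$. Lemma 3.2 and local optimality give $d(t)=\Phi(p(t))\ge d_o$. On the other hand, by (3.2) and $\bar\xi\in N$,

$$d(t)=\sum_ju_o^je^j(p(t),s^j(t),0)=d_o+\tfrac12t^2\lambda^2q(\eta)+o(t^2).$$

Thus $q\ge0$ on $K'$.

If $q(\eta)=0$, the associated bilinear form vanishes on $\{\eta\}\times K'$. This means that $A\eta+\sum_ju_o^jD_j^T\mu_j$ is orthogonal to $K'$. Hence there are numbers $\alpha_j$ and vectors $\nu_j\in\ker M_j$ with

$$A\eta+\sum_j\alpha_jb_j+\sum_ju_o^jD_j^T(\mu_j+\nu_j)=0.$$

Subtracting a multiple of $u_o$ from $\alpha$, we arrange that $\sum\alpha_j=0$. Then $(\eta,\alpha,0,\mu+\nu)$ solves (3.6), and $\eta\in N$ by Assumption 3.2. ∎

With $\gamma$ from Lemma 3.2, define the relatively open set

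$$\mathcal C=\{\xi\in N\mid|\xi-t\bar\xi|<\gamma t\ \text{ for some }0<t<t_o\}. \tag{3.16}$$

The following theorem rests on a Lyapunov–Schmidt reduction.

**Theorem 3.2.** *Near $0\in N$ there is a $C^2$ map*

$$v(\xi)=(p(\xi),u(\xi),d(\xi),s(\xi))=v_o+(\xi,0,0,0)+o(|\xi|),$$

*with $\Pi(p(\xi)-p_o)=\xi$, which has the following properties.*

(i) *$\ell_v(v(\xi))=(d_\xi(\xi),0,0,0)$, $d_\xi(0)=0$ and $d_{\xi\xi}(0)=0$. For $v$ near $v_o$ and $\xi=\Pi(p-p_o)$, we have $|v-v(\xi)|\le C|\ell_v(v)|$.*

(ii) *If $t_o$ is small, then $\Phi(p(\xi))=d(\xi)\ge d_o$ for $\xi\in\mathcal C$.*

(iii) *$\Phi(p(\xi)+\eta)\ge d(\xi)+c|\eta|^2$ for all small $\xi\in N$ and $\eta\perp N$.*

*Proof.* Let $\hat\Pi$ be the orthogonal projection onto $N\times\{0\}=\ker\ell_{vv}(v_o)$. The map

$$G(v)=\ell_v(v)-\hat\Pi\ell_v(v)+\hat\Pi(v-v_o)$$

has the nonsingular derivative $\ell_{vv}(v_o)+\hat\Pi$ at $v_o$. Put $v(\xi)=G^{-1}(\xi,0,0,0)$. The expansion of $v(\xi)$, the identity $\Pi(p(\xi)-p_o)=\xi$ and the estimate in (i) follow from the inverse function theorem.

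By construction $\ell_v(v(\xi))\in N\times\{0\}$. In particular (3.13) holds at $v(\xi)$, $\sum u^j(\xi)=1$, and $\ell(v(\xi))=d(\xi)$. Differentiating the last identity gives $d_\xi=\ell_p(v(\xi))$. A second differentiation gives $d_{\xi\xi}(0)=0$. This proves (i).

For $\xi\in\mathcal C$ and small $t_o$, the point $v(\xi)$ satisfies (3.14). So (ii) follows from Lemma 3.2 and local optimality.

If (iii) fails, there are $\xi_k\to0$, $\tau_k\downarrow0$ and unit vectors $\eta_k\to\eta$ orthogonal to $N$ such that

$$\Phi(p_k)\le d(\xi_k)+o(\tau_k^2),\qquad p_k=p(\xi_k)+\tau_k\eta_k. \tag{3.17}$$

Since $\Phi(p_k)\ge e^j(p_k,s^j(\xi_k),0)=d(\xi_k)+\tau_kb_j^T\eta+o(\tau_k)$, we get $b_j^T\eta\le0$ for all $j$. By (3.2), $\eta\in K$. Lemma 3.3 provides a $\mu$ with $Q(\eta,\mu)>0$. Then

$$\Phi(p_k)\ge\sum_ju^j(\xi_k)\,e^j\big(p_k,s^j(\xi_k)+\tau_k\mu_j,0\big)=d(\xi_k)+\tfrac12\tau_k^2Q(\eta,\mu)+o(\tau_k^2).$$

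There is no linear term, because $\ell_s(v(\xi_k))=0$ and $\ell_p(v(\xi_k))\in N$ is orthogonal to $\eta_k$. This contradicts (3.17). ∎

**4. The method.** The charts are needed only in the proofs. For computation, let $z=(p,u,d,x^1,\dots,x^r,w^1,\dots,w^r)$ and

$$L(z)=d+\sum_ju^j\Big(\sigma_j\big(f(x^j)-a(p,x^j)\big)-d-\sum_{i\in I(x_o^j)}w^{ij}g^i(x^j)\Big),\qquad F=L_z. \tag{4.1}$$

Near $z_o=(p_o,u_o,d_o,x_o^j,w_o^j)$, the equation $F(z)=0$ is equivalent to

$$\begin{gathered}\sum_ju^je_p(p,x^j)=0,\qquad \sum_ju^j=1,\qquad e(p,x^j)=d,\\ e_x(p,x^j)=\sum_iw^{ij}g^i_x(x^j),\qquad g^i(x^j)=0\quad(i\in I(x_o^j)).\end{gathered} \tag{4.2}$$

This is the system of [6], written for the points of the signature, and $F$ is the symmetrized form indicated there. At a solution, the Jacobians of the two forms differ by a nonsingular left factor.

In the charts, $L=d+\sum_ju^j\big(e^j(p,s^j,y^j)-d+(w^j)^Ty^j\big)$. The equations $L_w=0$, $L_y=0$ are nonsingular with respect to $(y,w)$ and have the solution $y^j=0$, $w^j=-e^j_y(p,s^j,0)$. Eliminating these variables turns $L$ into $\ell$. Hence the kernels of $F_z(z_o)$ and $\ell_{vv}(v_o)$ are isomorphic.

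Under Assumptions 3.2 and 3.3, the map $v(\xi)$ lifts in this way to a $C^2$ map $z(\xi)$. The elimination and Theorem 3.2(i) give, for $z$ near $z_o$ and $\xi=\Pi(p-p_o)$,

$$|z-z(\xi)|\le\kappa|F(z)|,\qquad F(z(\xi))=0\iff d_\xi(\xi)=0, \tag{4.3}$$

with a constant $\kappa$.

If $N\ne\{0\}$, the Newton matrix is singular at $z_o$. We therefore use the Levenberg–Marquardt regularization of [18].

**Method.** Given $z_k$, stop if $\nu_k=|F(z_k)|$ vanishes. Otherwise put $z_{k+1}=z_k+\Delta_k$, where

$$\big(F_z(z_k)^2+\nu_k^2I\big)\Delta_k=-F_z(z_k)F(z_k). \tag{4.4}$$

Since $F_z$ is symmetric, $\Delta_k$ is the real part of $-\big(F_z(z_k)+\sqrt{-1}\,\nu_kI\big)^{-1}F(z_k)$. So a step requires one linear system with the block structure of [6] and a shifted diagonal. Neither $N$ nor its dimension has to be known.

The next lemma is essentially contained in [2,18]. We include the proof because the dependence on the radius is needed. Fix a ball $\mathcal U$ about $z_o$ and a constant $\Gamma$ such that, on $\mathcal U$, $|F_z|\le\Gamma$ and $|F(z')-F(z)-F_z(z)(z'-z)|\le\Gamma|z'-z|^2$.

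**Lemma 4.1.** *There is an $\varepsilon_o>0$, depending only on $\Gamma$ and $\kappa$, with the following property. Let $F(\bar z)=0$, and let the ball $|z-\bar z|<R\le1$ lie in $\mathcal U$. Suppose that every $z$ in this ball is within $\kappa|F(z)|$ of a zero of $F$ in $\mathcal U$. If $|z_1-\bar z|\le\varepsilon_oR$, the method stops at, or converges Q-quadratically to, a zero $z_*$ with $|z_*-\bar z|\le R/2$.*

*Proof.* The step minimizes $|F(z_k)+F_z(z_k)\Delta|^2+\nu_k^2|\Delta|^2$. Comparison with the step to the nearby zero shows that the minimum is at most $C_1^2\nu_k^4$, where $C_1^2=\Gamma^2\kappa^4+\kappa^2$. As long as the iterates remain in the ball, we obtain

$$|\Delta_k|\le C_1\nu_k,\qquad \nu_{k+1}\le C_2\nu_k^2,\qquad C_2=C_1+\Gamma C_1^2.$$

Choose $\varepsilon_o$ with $C_2\Gamma\varepsilon_o\le\frac12$ and $(1+2C_1\Gamma)\varepsilon_o\le\frac12$. Since $\nu_1\le\Gamma\varepsilon_oR$, induction gives $|z_{k+1}-\bar z|\le R/2$ and $\nu_{k+1}\le\nu_k/2$. Thus $z_k$ tends to a zero $z_*$, and

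$$|z_{k+1}-z_*|\le2C_1\nu_{k+1}\le2C_1C_2\Gamma^2|z_k-z_*|^2.\qquad∎$$

**5. Convergence.** We say that $\Phi$ *grows quadratically away from $S$* at $p_o$ if

$$\Phi(p)\ge d_o+c\operatorname{dist}(p,S)^2\qquad\text{for all }p\text{ near }p_o. \tag{5.1}$$

The family is called *rational* if $P$ is convex and $a(p,x)=U(p,x)/W(p,x)$, where $U$ and $W$ are affine in $p$ and $W>0$ on $P\times B$. Linear families are the case $W=1$. No Haar condition, normality or uniqueness of the parametrization is required.

**Theorem 5.1.** *Let the data be $C^3$, and let Assumptions 3.1–3.3 hold at a locally best approximation $p_o$ with $d_o>0$.*

(a) *The following are equivalent: the hypotheses (H); nonsingularity of $F_z(z_o)$; $N=\{0\}$; and $\Phi(p)\ge d_o+c|p-p_o|^2$ near $p_o$ for some $c>0$.*

(b) *Suppose that (5.1) holds or that the family is rational. Put $\bar\zeta=z_\xi(0)\bar\xi$. There are $\varepsilon,t_*>0$ such that, for every starting point satisfying*

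$$|z_1-z_o-t\bar\zeta|<\varepsilon t\qquad\text{for some }0<t<t_*, \tag{5.2}$$

*the method (4.4) stops at, or converges Q-quadratically to, a solution $z_*$ of (4.2). Its component $p_*$ is a locally best approximation with $\Phi(p_*)=d_o$. If $\bar\xi=0$ is admissible in (3.9), then (5.2) describes a full neighbourhood of $z_o$.*

(c) *For a rational family, $S$ is the set of all globally best approximations and is convex of dimension $\dim N$. The choice $\bar\xi=0$ is admissible if and only if $p_o$ is in the relative interior of $S$. In particular, (H) holds if and only if $S=\{p_o\}$.*

*Proof.* (a) By Assumption 3.2, $F_z(z_o)$ is nonsingular exactly when $N=\{0\}$. By [6, Theorem 5.1], this is the case under (H).

Conversely, let $N=\{0\}$. Then $\bar\xi=0$, so (3.9) shows that $E_o$ consists of the $x_o^j$ and that they are nondegenerate. The weights are unique, and Lemma 3.3 is the remaining part of (H). Theorem 3.2(iii) gives the growth inequality.

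If $N\ne\{0\}$, there is a $\xi\ne0$ with $t\xi\in\mathcal C$ for all small $t>0$. By Theorem 3.2, $\Phi(p(t\xi))=d_o+o(t^2)$, whereas $|p(t\xi)-p_o|\ge t|\xi|$. So the growth inequality fails.

(b) Let $\mathcal C'$ be defined as in (3.16), with $\gamma/2$ in place of $\gamma$ and a sufficiently small $t_1\le t_o$ in place of $t_o$. We first show that

$$d(\xi)=d_o\qquad\text{for }\xi\in\mathcal C'. \tag{5.3}$$

Assume (5.1). The argument is related to the passage from quadratic growth to the Morse–Bott property for smooth functions [12]. Let $\xi\in\mathcal C'$ with parameter $t$, and let $p'\in S$ be nearest to $p(\xi)$. Put $\xi'=\Pi(p'-p_o)$. By (5.1) and Theorem 3.2(i), (ii),

$$c|\xi-\xi'|^2\le c|p(\xi)-p'|^2\le d(\xi)-d_o=o(t^2). \tag{5.4}$$

Thus $\xi'\in\mathcal C$ if $t_1$ is small. Theorem 3.2(iii) gives $d(\xi')\le\Phi(p')=d_o$. Since $d\ge d_o$ on the open set $\mathcal C$, it follows that $d(\xi')=d_o$ and $d_\xi(\xi')=0$. As $d_{\xi\xi}(0)=0$, Taylor's formula gives, for small $t_1$,

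$$d(\xi)-d_o\le\tfrac12c|\xi-\xi'|^2.$$

Together with (5.4), this proves (5.3).

Now let the family be rational. For small $\xi\in N$ put $\theta(x)=W(p_o,x)/W(p_o+\xi,x)$. A direct calculation shows that

$$a(p_o+\xi,x)-a(p_o,x)=\theta(x)\,a_p(p_o,x)^T\xi. \tag{5.5}$$

The right side vanishes at $x_o^j$ together with its $s$-derivative. So $(p_o+\xi,d_o,0)$ solves (3.13). From $a_p=(U_p-aW_p)/W$ we also get

$$a_p(p_o+\xi,x_o^j)=\theta(x_o^j)\,a_p(p_o,x_o^j).$$

With normalized weights $u^j$ proportional to $u_o^j/\theta(x_o^j)$, the point $(p_o+\xi,u,d_o,0)$ is therefore stationary for $\ell$. By Theorem 3.2(i) it equals $v(\xi)$. Hence

$$p(\xi)=p_o+\xi,\qquad d(\xi)=d_o\qquad\text{for all small }\xi\in N, \tag{5.6}$$

which includes (5.3).

In either case, (5.3) and (4.3) show that $F(z(\xi))=0$ for $\xi\in\mathcal C'$. By Theorem 3.2(ii), $\Phi(p(\xi))=d_o$. Since $\Phi\ge d_o$ near $p_o$, these $p(\xi)$ are locally best approximations.

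For small $t>0$ put $\bar z=z(t\bar\xi)$ and $R=\gamma t/2$. If $|z-\bar z|<R$, then $\Pi(p-p_o)\in\mathcal C'$. So (4.3) supplies the hypothesis of Lemma 4.1, with $\kappa$ and $\Gamma$ independent of $t$. Since $\bar z=z_o+t\bar\zeta+o(t)$, condition (5.2) with $\varepsilon=\varepsilon_o\gamma/4$ and small $t_*$ implies $|z_1-\bar z|\le\varepsilon_oR$. Lemma 4.1 now gives the convergence. By (4.3), the limit is $z(\xi_*)$ for some $\xi_*\in\mathcal C'$, so $p_*$ has the stated property.

(c) The inequality $\Phi(p)\le d_o$ is equivalent to $|fW-U|\le d_oW$ on $B$, which is a system of linear inequalities in $p$. If they were all strict at some $p'\in P$, they would be strict at all points of the segment from $p_o$ to $p'$ other than $p_o$. This contradicts local optimality. So $d_o=\min\Phi$, and $S$ is convex.

By (5.6) and Theorem 3.2(ii), (iii), the set $S$ contains $p_o+\mathcal C$ and is contained in $p_o+N$ near $p_o$. Its affine hull is therefore $p_o+N$.

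If $\bar\xi=0$, then $\mathcal C$ is a neighbourhood of $0$ in $N$, so $p_o$ is a relative interior point. Conversely, at such a point $p_o-t\bar\xi\in S$ for some small $t>0$. Write $\psi=a_p(p_o,\cdot)^T\bar\xi$. By (5.5), $|h+t\theta\psi|\le d_o$ with a positive continuous function $\theta$. Since

$$h=\frac{(h+t\theta\psi)+t\theta(h-\psi)}{1+t\theta},$$

(3.9) gives $|h|\le d_o-c'\rho$ with $c'>0$. Thus $\bar\xi=0$ is admissible. The last assertion follows from (a). ∎

Combining Theorems 3.1 and 5.1 gives the result announced in Section 1.

**Corollary 5.1.** *Let $f$, $a$ and the $g^i$ be $C^\infty$, and let Assumption 3.1 hold. For almost every polynomial $\pi$ of degree at most $4n+3$, statements (a), (b) and (c) of Theorem 5.1 hold at every locally best approximation to $f+\pi$ with positive error.*

The cone in (5.2) cannot in general be replaced by a neighbourhood. If the family is rational and $p_o$ lies on the relative boundary of $S$, then by (5.6) the system (4.2) has solutions arbitrarily close to $z_o$ which are not best approximations. Any method that stops at zeros of $F$ stops at these.

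For general families, (5.1) does not follow from genericity of $f$. Let $a(p,x)=p^4$, $p\in R$, and let $f<0$ have a unique nondegenerate minimum in the interior of $B$. Such $f$ form a $C^2$-open set. Assumptions 3.2 and 3.3 hold at $p_o=0$, but $\Phi(p)=d_o+p^4$. Newton's method, started with the exact $x^1$ and $u^1=1$, gives $p_{k+1}=\frac23p_k$.

**Example.** Finally we show that the singular case covered by Theorem 5.1 occurs stably in ordinary polynomial approximation. Producing non-uniqueness from polynomials that vanish to second order at the extremal points is a classical device (cf. [13]). The point here is that it survives perturbations of $f$.

**Theorem 5.2.** *Let $m\ge2$, $k\ge2$, and let $B$ satisfy Assumption 3.1. There is a nonempty $C^2$-open set of functions $f$ whose best approximations by polynomials of total degree at most $k$ form a convex set of dimension at least*

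$$\binom{m+k}{k}-mk-1\ \ge\ 1.$$

*For these $f$, the hypotheses (H) fail at every best approximation.*

*Proof.* Write $x=(x_1,x')\in R\times R^{m-1}$. By Assumption 3.1, $B$ has interior points, and we may assume that it contains a ball about $0$. In the interior of this ball choose points $x_o^j=(\tau_j,0)$ with $\tau_1<\dots<\tau_{k+2}$. Let $f_o$ be smooth, equal to $(-1)^j\big(1-\frac12|x-x_o^j|^2\big)$ near $x_o^j$, and of modulus less than $1$ at all other points of $B$.

For $f$ near $f_o$ we seek a number $d$, numbers $t_j$, an affine map $\lambda:R\to R^{m-1}$, and a polynomial

$$a(x)=a_0(x_1)+x'^Ta_1(x_1),\qquad \deg a_0\le k,\quad \deg a_1\le k-1,$$

such that the collinear points $x^j=(t_j,\lambda(t_j))$ satisfy

$$(f-a)(x^j)=(-1)^jd,\qquad (f-a)_x(x^j)=0,\qquad j=1,\dots,k+2. \tag{5.7}$$

There are $(k+2)(m+1)$ equations and equally many unknowns. For $f=f_o$ a solution is $d=1$, $t_j=\tau_j$, $\lambda=0$, $a=0$. With dots denoting variations, the homogeneous linearized system at this solution is

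$$\dot a_0(\tau_j)=-(-1)^j\dot d,\qquad \frac{d\dot a_0}{dx_1}(\tau_j)=-(-1)^j\dot t_j,\qquad \dot a_1(\tau_j)=-(-1)^j\dot\lambda(\tau_j).$$

The divided difference of order $k+1$ provides numbers $c_j>0$ such that $\sum_j(-1)^jc_jq(\tau_j)=0$ for all polynomials $q$ of degree at most $k$. Taking $q=\dot a_0$ gives $\dot d=0$, and hence $\dot a_0=0$ and $\dot t_j=0$. Taking $q=\dot\lambda^T\dot a_1$ gives $\sum_jc_j|\dot\lambda(\tau_j)|^2=0$, and hence $\dot\lambda=0$ and $\dot a_1=0$.

By the implicit function theorem, (5.7) is therefore solvable for all $f$ in a $C^2$-neighbourhood of $f_o$, with $f-a$ close to $f_o$ in $C^2$. If the neighbourhood is small, the $x^j$ are the only extremal points of $f-a$, and they are nondegenerate. They are $k+2$ points on a line at which the error alternates in sign, so $a$ is a best approximation.

Now consider the span of the polynomials

$$x_1^i\,(x'-\lambda(x_1))^\beta,\qquad |\beta|\ge2,\quad i+|\beta|\le k,$$

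where $\beta$ is a multi-index. It has dimension $\binom{m+k}{k}-mk-1$, and its elements vanish with their gradients at all the $x^j$. By (3.4), adding a small element of this span to $a$ leaves the maximal error equal to $d$. This proves the bound on the dimension.

The set of best approximations is convex and has positive dimension, so none of its points is isolated. Since (H) implies that $p_o$ is a strict local minimizer [6, Theorem 3.4], it fails at all of them. ∎

For a smooth $f$ in this open set, neither [6, Theorem 5.1] nor any theorem that requires an isolated solution applies, even after a small perturbation of $f$. Corollary 5.1 applies to almost every perturbation in $\mathcal P$, and gives local quadratic convergence near every relative interior point of the set of best approximations.
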